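\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\s}{\sigma}
\newcommand{\sh}{\hat{\sigma}^*}
\newcommand{\pl}{\underline{p}^*}
\newcommand{\pu}{\overline{p}^*}

\title{\textsc{The Three Regimes of State-Promoted Investment: a Revealed Preference Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{RSZ} study a government that designs independent signals about two projects for an investor who can fund one of them. Their main theorem says that the optimal policy passes through at most three regimes, in a fixed order, as the prior probability of success $p$ rises. This paper gives a short, self-contained proof for their model, in which the investor is deterred from inspecting each project separately. After a change of variables, each candidate policy pays $pR-p^2C$ with $R$ and $C$ free of $p$, and one revealed preference inequality orders the regimes. No threshold has to be computed. The paper also corrects the original formula for the lower cutoff, and determines when the theorem survives if inspection must be deterred for both projects jointly.
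\end{abstract}

\section{Introduction}

A government that wants private money to reach two projects can exaggerate the prospects of both, or it can exaggerate one and tell the truth about the other. \citet{RSZ}, henceforth RSZ, find that the choice turns on the prior probability $p$ that a project succeeds. According to their main theorem (their Proposition 2), the government exaggerates both projects when $p$ is low, fully reveals the project it values less when $p$ is intermediate, and fully reveals the project it values more when $p$ is high.

Why do the regimes come in this order? The original argument answers by calculation. It establishes two lemmas on the signs of marginal payoffs, solves for three thresholds, fixes one ordering of those thresholds, and then treats four ranges of $p$ in turn.

This paper replaces that calculation with one observation. Measure a signal by its \emph{inflation}: the probability of good news divided by $p$. The government's payoff is then the sum of the stand-alone values of the two projects, which is proportional to $p$, less the value lost when both receive good news and one crowds out the other, which is proportional to $p^2$. A higher prior only adds weight to the second term. The optimum can therefore move only toward policies with a lower stand-alone value, and this is the order in the theorem.

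There are three results, all under the assumptions of RSZ recalled in Section \ref{sec:model}. First, Proposition \ref{prop:main} is their theorem, together with uniqueness of the optimum away from the cutoffs. As in their analysis, the requirement that the investor not buy information of her own is imposed on each project separately. The proof has two short steps and uses no lemma. Second, Corollary \ref{cor:cutoffs} locates the cutoffs. The theorem asserts only that they exist, and the value that RSZ derive for the lower one turns out to be incorrect. Third, Proposition \ref{prop:joint} shows that the project-by-project requirement is needed for the statement itself. If the requirement is imposed jointly, the theorem holds exactly when inspection is sufficiently costly. The proof of the first result does not use the other two.

\section{Related Literature}

Three lines of work bear on this paper. The closest is RSZ, whose proof is the only earlier one known to me. The model and the theorem are theirs. So are the two observations behind Step 1 of the proof below: the signal on the investor's second choice should be as noisy as possible, and the payoff is affine in the accuracy of the other signal. Both are rederived here. What is new is the change of variables and the resulting Step 2, which takes the place of their lemmas, thresholds and cases.

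Second, the model belongs to the theory of Bayesian persuasion of \citet{KG}. \citet{Matyskova} and \citet{BRV} let the receiver gather information of her own. \citet{MIC} restrict one sender to independent signals on several alternatives. They show that his problem splits into single-alternative problems when he does not care which alternative is chosen, and note that this method need not give the optimum when he does. The RSZ model is an exactly solvable example in which he does care.

Third, the inequality in Step 2 is the standard revealed preference argument of monotone comparative statics \citep{Topkis,MS}. It takes one line, so no result from that literature is invoked.

Section \ref{sec:model} recalls the model, and Section \ref{sec:bm} introduces inflation in the case of one project. Section \ref{sec:main} states the results and Section \ref{sec:conclusion} concludes. The Appendix contains the proofs.

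\section{The Model} \label{sec:model}

There are a policy maker (PM), an investor, and two projects, $A$ and $B$. The returns $\theta_A,\theta_B\in\{0,1\}$ are independent, and each equals $1$ with probability $p$. The investor can fund at most one project, at cost $c$. If she funds project $i$, she earns $\theta_i-c$ and PM earns $\theta_i-c+\mu_i$, where $\mu_i$ is a spillover. If she funds nothing, both earn zero. Write $m_i:=\mu_i-c$. The standing assumptions are
\begin{equation} \label{eq:assume}
0<p<c<1 \qquad\text{and}\qquad m_A>m_B>0.
\end{equation}

PM commits to a policy $(\s_A,\s_B)\in[0,1]^2$. Independently for the two projects, it generates public signals $s_i\in\{0,1\}$ with
\[
\Pr(s_i=1\mid\theta_i=1)=1,\qquad \Pr(s_i=0\mid\theta_i=0)=\s_i .
\]
Thus $\s_i=1$ reveals $\theta_i$ fully. Having seen the signals, the investor may inspect a project and learn its return, at a cost $e>0$ per project. She invests when she just breaks even, and she chooses $A$ when indifferent between the projects. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

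\section{Benchmark Analysis: One Project} \label{sec:bm}

Suppose that only project $i$ is available. Define the \emph{inflation} of its signal by
\[
x_i:=\frac{\Pr(s_i=1)}{p}=1+(1-\s_i)\frac{1-p}{p}.
\]
Bad news ($s_i=0$) reveals failure. Good news ($s_i=1$) arrives with probability $px_i$ and gives the posterior probability of success $q_i=1/x_i$. After good news, the investor gets $q_i-c$ by funding at once, $0$ by declining, and $q_i(1-c)-e$ by inspecting. Funding at once is best if and only if $q_i\ge c\vee(1-e/c)$, that is,
\begin{equation} \label{eq:k}
x_i\le k:=\frac{1}{c\vee(1-e/c)},
\qquad\text{or equivalently}\qquad
\s_i\ge\sh:=1-(k-1)\frac{p}{1-p}.
\end{equation}
Call such a signal \emph{persuasive}. It gives PM the stand-alone value
\begin{equation} \label{eq:single}
px_i(q_i+m_i)=p(1+m_ix_i).
\end{equation}

Inflation is the convenient variable because its persuasive range $[1,k]$ does not move with $p$. Note that $1<k\le 1/c$, so $kp<1$.\footnote{The break-even bound printed in equation (3) of RSZ omits a factor $1/c$. As a result, their $\sh$ corresponds to $k=(2-c)\wedge\frac{c}{c-e}$ for $e<c$. This number is also free of $p$ and lies in $(1,1/c]$. The proofs of Proposition \ref{prop:main} and Corollary \ref{cor:cutoffs} use nothing else about $k$, so they hold word for word if the printed bound is taken as the condition for funding.}

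\section{Optimal Information Design with Two Projects} \label{sec:main}

\subsection{Equilibrium Characterization}

RSZ require that the investor not wish to inspect, and they implement this by applying the one-project test to each signal. The following definition makes that explicit.

\begin{definition}[Optimal policy] \label{def:eq}
A policy is optimal if it maximizes PM's expected payoff subject to two conditions:

(1) for each project, taken on its own as in Section \ref{sec:bm}, the investor does not gain by inspecting;

(2) she funds the project with the higher posterior, provided that this posterior is at least $c$.
\end{definition}

Hence every pair of persuasive signals is allowed, and a project is never funded unless its signal is persuasive.

\begin{proposition}[The three regimes; Proposition 2 of RSZ] \label{prop:main}
Fix $c\in(0,1)$, $e>0$ and $\mu_A>\mu_B>c$. There are cutoffs $0\le\pl\le\pu\le c$ such that, for every $p\in(0,c)$, the policy
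\[
(\s_A^*,\s_B^*)=
\begin{cases}
(\sh,\sh) & \text{if } p<\pl,\\
(\sh,1) & \text{if } \pl\le p<\pu,\\
(1,\sh) & \text{if } p\ge\pu
\end{cases}
\]
is optimal in the sense of Definition \ref{def:eq}. If $p$ is not a cutoff, it is the only optimal policy.
\end{proposition}

In the coordinates $(x_A,x_B)$, the three policies are the fixed points
\[
P_1=(k,k),\qquad P_2=(k,1),\qquad P_3=(1,k)
\]
of the plane. By \eqref{eq:single}, they are listed in decreasing order of total stand-alone value: inflating both projects is worth more than inflating only $A$, which is worth more than inflating only $B$. This ranking alone determines the order of the regimes. The proof never needs to know which of the three suffers most from crowding out.

\subsection{Location of the Cutoffs}

The cutoffs can be read off once the theorem is proved. Let
\[
\tilde p:=\frac{m_A}{1+km_B},\qquad \hat p:=1-\frac1k .
\]

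\begin{corollary}[Values of the cutoffs] \label{cor:cutoffs}
In Proposition \ref{prop:main}, $\pu=c\wedge(\tilde p\vee\hat p)$. If $\tilde p\ge\hat p$, then $\pl=\pu$ and the middle regime is empty. If $\tilde p<\hat p$, then
\[
\pl=c\wedge\frac{(k-1)m_B}{(k-1)(1+km_B)-k(m_A-m_B)}.
\]
\end{corollary}

Apart from the value of $k$ and the truncation at $c$, the upper cutoff is that of RSZ. Their lower cutoff, $m_B/(1+km_A)$ in the present notation, is different. It is the prior at which $P_2$ would match $P_1$ if the investor broke ties in favor of $B$. Ties go to $A$, however, so at that prior $P_1$ is still better, by $p^2k^2(m_A-m_B)$.

For example, take $c=1/2$, $e=1/6$, $\mu_A=3/4$ and $\mu_B=5/8$, so that $k=3/2$ under either convention. The cutoffs are $2/13$ and $1/3$, whereas the original formula puts the lower one at $1/11$. At $p=1/8$ that formula selects $P_2$, which pays $596/2048$, although $P_1$ pays $599/2048$.

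\subsection{Joint Inspection}

An investor with good news on both projects can inspect one and fall back on the other. Condition (1) of Definition \ref{def:eq} does not account for this. Say that a policy passes the \emph{joint test} if, after every pair of signals that can occur, she gains nothing from any plan of inspecting one or both projects in sequence.

\begin{proposition}[The joint test] \label{prop:joint}
Assume \eqref{eq:assume}, let $k$ be given by \eqref{eq:k}, and replace condition (1) of Definition \ref{def:eq} by the joint test. If $e\ge c(1-c)$, Proposition \ref{prop:main} holds with the same cutoffs. If $e<c(1-c)$, then for all sufficiently small $p$ none of $P_1,P_2,P_3$ is optimal.
\end{proposition}

Of the two readings of the no-inspection requirement, then, only the one used in the analysis of RSZ makes their theorem true for every $e>0$.

\section{Conclusion} \label{sec:conclusion}

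The three regimes of RSZ follow from two features of PM's payoff. With the investor's first choice held fixed, it is affine in one signal and monotone in the other, which leaves three candidates. Measured in inflation, it depends on the prior only through the weights on stand-alone value and on crowding out, which orders the candidates. Formulas for the thresholds are needed only to locate the switches between regimes.

\begin{thebibliography}{9}

\bibitem[Bizzotto, R\"udiger and Vigier(2020)]{BRV}
Bizzotto, J., J. R\"udiger, and A. Vigier. 2020. ``Testing, Disclosure and Approval.'' \emph{Journal of Economic Theory}, 187: 105002.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E., and M. Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review}, 101(6): 2590--2615.

\bibitem[Matyskov\'a(2018)]{Matyskova}
Matyskov\'a, L. 2018. ``Bayesian Persuasion with Costly Information Acquisition.'' CERGE-EI Working Paper 614.

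\bibitem[Milgrom and Shannon(1994)]{MS}
Milgrom, P., and C. Shannon. 1994. ``Monotone Comparative Statics.'' \emph{Econometrica}, 62(1): 157--180.

\bibitem[Mirzavand Boroujeni, Iyer and Cooper(2025)]{MIC}
Mirzavand Boroujeni, N., K. Iyer, and W. L. Cooper. 2025. ``Decentralized Signaling Mechanisms.'' arXiv:2504.14163.

\bibitem[Rhee, Shim and Zhang(2021)]{RSZ}
Rhee, K., M. Shim, and J. Zhang. 2021. ``State-Promoted Investment for Industrial Reforms: an Information Design Approach.'' arXiv:2105.09576.

\bibitem[Topkis(1978)]{Topkis}
Topkis, D. M. 1978. ``Minimizing a Submodular Function on a Lattice.'' \emph{Operations Research}, 26(2): 305--321.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Suppose that both signals are persuasive, so $(x_A,x_B)\in[1,k]^2$. Let $i$ be the project chosen when both signals are good, and let $j$ be the other, which can be funded only when $s_i=0$. By \eqref{eq:single} and independence, PM's payoff is
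\begin{align}
U_i&=p(1+m_ix_i)+(1-px_i)\,p(1+m_jx_j) \label{eq:U1}\\
&=p\,(2+m_Ax_A+m_Bx_B)-p^2\,x_i(1+m_jx_j). \label{eq:U2}
\end{align}
Any other policy funds at most one of the two projects and pays at most $p(1+m_Ak)$. By \eqref{eq:U1} and $kp<1$, this is less than $P_1$ pays.

\medskip\noindent\emph{Step 1: three candidates.}
The expression \eqref{eq:U1} is strictly increasing in $x_j$ and affine in $x_i$. It is therefore at most a weighted average of its values at $(x_i,x_j)=(1,k)$ and $(k,k)$. The first value is the payoff of $P_2$ or $P_3$. The second is at most the payoff of $P_1$, by \eqref{eq:U2} and $m_B<m_A$. Hence one of $P_1,P_2,P_3$ is optimal. Any further optimal policy has $x_j=k$ and $1<x_i<k$, so both weights are positive and two of the $P_n$ are optimal as well.

\medskip\noindent\emph{Step 2: their order.}
By \eqref{eq:U2}, $P_n$ pays $pR_n-p^2C_n$, where $R_n$ and $C_n$ do not depend on $p$. Moreover $R_1>R_2>R_3$, since $k>1$ and $m_A>m_B>0$. Let $l<n$. If $P_l$ is optimal at the prior $p$ and $P_n$ is optimal at the prior $p'$, then
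\begin{equation} \label{eq:RP}
\frac{R_l-R_n}{p}\;\ge\;C_l-C_n\;\ge\;\frac{R_l-R_n}{p'},
\qquad\text{so}\qquad p\le p'.
\end{equation}

Let $\pl$ be the infimum of the priors in $(0,c)$ at which $P_2$ or $P_3$ is optimal, and $\pu$ the infimum of those at which $P_3$ is optimal, with $\inf\emptyset:=c$. Then $0\le\pl\le\pu\le c$. By \eqref{eq:RP}, $P_1$ is not optimal above $\pl$, and $P_2$ is not optimal above $\pu$. So the only candidate left is $P_1$ on $(0,\pl)$, $P_2$ on $(\pl,\pu)$, and $P_3$ on $(\pu,c)$, and by Step 1 it is the unique optimum there. The three payoffs are continuous in $p$, so at a cutoff the policy of the regime immediately to its right is optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cutoffs}]
Let $V_n(p):=R_n-pC_n$ be the payoff of $P_n$ divided by $p$. From \eqref{eq:U2},
\[
V_1-V_3=(k-1)(1+km_B)(\tilde p-p),\qquad
V_2-V_3=k(m_A-m_B)(\hat p-p).
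\]
Thus $P_3$ is optimal if and only if $p\ge\tilde p\vee\hat p$, which gives $\pu$. Subtracting,
\[
f(p):=V_1-V_2=(k-1)m_B-p\big[(k-1)(1+km_B)-k(m_A-m_B)\big].
\]
One of $P_2$ and $P_3$ is optimal if and only if $f(p)\le0$ or $p\ge\tilde p$. The function $f$ is affine, with $f(0)>0$ and $f(\tilde p)=k(m_A-m_B)(\tilde p-\hat p)$. If $\tilde p\ge\hat p$, then $f>0$ on $[0,\tilde p)$, so $\pl=c\wedge\tilde p=\pu$. Otherwise the root of $f$ lies in $(0,\tilde p)$, and $\pl$ is the smaller of that root and $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
The investor can always inspect the project she was about to fund and ignore the other. So under the joint test, too, a project is never funded unless its signal is persuasive.

With two persuasive signals, the test can fail only when both are good. Let the posteriors then be $q_i\ge q_j$, so that funding at once yields $q_i-c$. If she inspects a project and it is a success, she funds it. If it is a failure, she faces the problem of Section \ref{sec:bm} for the other project and funds that one at once. Whichever she starts with, she gets $q_i+(1-q_i)q_j-c-e$. The joint test is therefore
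\begin{equation} \label{eq:joint}
(1-q_i)q_j\le e.
\end{equation}
Policies $P_2$ and $P_3$ always pass, since they have $q_i=1$.

If $e\ge c(1-c)$, then $P_1$ has $q_i=q_j=c$ and passes as well. The bounds in the proof of Proposition \ref{prop:main} apply to every policy that passes, and all three candidates are available, so the conclusion is unchanged.

If $e<c(1-c)$, then $P_1$ has $q_i=q_j=1-e/c>c$, which violates \eqref{eq:joint}. Fix $\ell\in(1,k)$ so close to $1$ that $(x_A,x_B)=(k,\ell)$ satisfies \eqref{eq:joint}; this choice does not involve $p$. For this policy, the coefficient of $p$ in \eqref{eq:U2} exceeds $R_2$ and $R_3$. It therefore pays strictly more than $P_2$ and $P_3$ for all sufficiently small $p$.
\end{proof}

\end{document}
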